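\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Independent components of log-Gaussian Cox processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a log-Gaussian Cox process can be represented, or at least approximated, by an independent-component model. If the Gaussian field is continuous, non-constant and of positive variance on a compact connected region, we show that the intensity is not the sum of any two independent random functions. On a finite grid with irreducible nonsingular covariance, an independent component exists exactly when the precision matrix is an M-matrix, and one with a Gamma score exactly when its row sums are also nonnegative. For a class of fields that includes the Mat\'ern and squared-exponential models, the total variation error of the best independent-component approximation, with any number of components, tends to $1-1/e$ as the intensity grows. No Cox process with an intensity function has a larger error. With Gamma scores the error tends to one.
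\end{abstract}

\section{Introduction}

When a point pattern is observed repeatedly, its intensity usually changes from one replication to the next and is modeled as a random function $\Lambda$. Additive models build $\Lambda$ from independent nonnegative pieces. Shot-noise processes are of this kind, and so is the independent-component model of Gervini (2016),
\begin{equation}
\Lambda(t)=\sum_{k=1}^{p}U_k\phi_k(t), \label{eq:IC}
\end{equation}
with densities $\phi_k$ and independent nonnegative scores $U_k$, which are taken to be Gamma for estimation. Multiplicative models take $\log\Lambda$ to be Gaussian. These are the log-Gaussian Cox processes of M\o ller et al.~(1998), and Gervini (2017) fits a finite-rank version to the same Chicago theft data that had been analyzed with (\ref{eq:IC}).

A square-integrable random function can be approximated as closely as we like by taking enough principal components. It is natural to ask if independent components have the same property, at least for the log-Gaussian processes used in practice. Negative correlations would rule this out at once, but the standard covariance families are positive. Marginal distributions are no obstacle, since Thorin (1977) showed that a lognormal variable is a limit of sums of independent Gamma variables. Pair correlations are a poor guide, since those of cluster processes are very flexible (Jalilian et al., 2013) and can be close to those of log-Gaussian processes; M\o ller et al.~(1998) use a third-order summary to tell the two apart.

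The closest earlier work concerns infinite divisibility. Multivariate sums of Gamma components and their limits are studied by Bondesson (2009) and Laverny et al.~(2021). For squares of Gaussian vectors, a question that goes back to L\'evy's (1948) work on the indecomposability of the Wishart distribution was settled by Griffiths (1984) and Bapat (1989), the latter in terms of M-matrices, and Eisenbaum and Kaspi (2006) related the answer to Green functions. However, the scores in (\ref{eq:IC}) need not be infinitely divisible, and a failure of infinite divisibility would say nothing about the size of the approximation error. We need to know when the exponential of a Gaussian field has any independent summand at all, and how much probability it can share with a sum of independent components. We know of no earlier answer to either question.

In Section \ref{sec:Model} we characterize the log-Gaussian intensities that have an independent summand, under a compactness and irreducibility condition, and those that have a Gamma component. In Section \ref{sec:Asymp} we leave the number of components unrestricted and find the limit of the approximation error at high intensity for three classes of fields. Section \ref{sec:Examples} applies the results to common covariance models. All proofs are in the Supplementary Material, which follows the references.

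\section{Independent components of a log-Gaussian intensity\label{sec:Model}}

Let
\begin{equation}
\Lambda(t)=\exp\{m(t)+G(t)\},\qquad t\in B, \label{eq:LG}
\end{equation}
where $m$ is deterministic and $G$ is a centered Gaussian field with covariance $C$. We call $\Lambda$ \emph{decomposable} if it has the same finite-dimensional distributions as $A+R$, where $A$ and $R$ are independent real processes and neither is deterministic. If we can take $A=U\phi$, with a random variable $U\ge0$ and a fixed function $\phi\ge0$, we call $\phi$ an \emph{independent component} of $\Lambda$ with score $U$. This asks for much less than (\ref{eq:IC}), because the form of the remainder $R$ is unrestricted. We say that $G$ is \emph{constant} on a set if $G(s)=G(t)$ almost surely for all $s,t$ in that set.

In this section we assume:
\begin{description}
\item[(C)] The set $\mathcal G=\{G(t):t\in B\}$ is compact in $L^2$ and does not contain zero, and $B$ cannot be split into two nonempty parts with $C=0$ between them.
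\end{description}
The last requirement excludes fields that are simply independent on two parts of the region. Condition (C) holds for finite $B$ with positive variances and irreducible covariance matrix. It also holds for a continuous field with positive variance on a compact connected $B$, since nearby points are then positively correlated.

When $\mathcal G$ is finite, we denote its distinct elements by $G_1,\ldots,G_q$ and their covariance matrix by $\Sigma$. We then call $\phi$ \emph{admissible} if $e^{-m}\phi$ is a positive constant on each cell $\{t:G(t)=G_i\}$.

\begin{theorem}\label{thm:Dec}
Under (C), the following are equivalent:
\begin{enumerate}
\item[(i)] $\Lambda$ is decomposable;
\item[(ii)] $\Lambda$ has an independent component;
\item[(iii)] $\mathcal G$ is finite, $\Sigma$ is nonsingular, and $Q=\Sigma^{-1}$ is an M-matrix, that is, $Q_{ij}\le0$ for $i\ne j$.
\end{enumerate}
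When they hold, every admissible $\phi$ is an independent component with a two-valued score.
\end{theorem}

If $G$ is continuous and $B$ is connected, then $\mathcal G$ is connected, so it is finite only when $G$ is constant. Thus a continuous non-constant field with positive variance on a compact connected region has an indecomposable exponential. Not even one term of (\ref{eq:IC}) can be split off.

The sign condition in (iii) is equivalent to multivariate total positivity of order two of the Gaussian vector (Karlin and Rinott, 1983). The theorem leaves no middle ground: either there is no independent component, or every admissible function is one. For Gamma scores a second condition appears.

\begin{theorem}\label{thm:Gamma}
Under (C), $\Lambda$ has an independent component with a Gamma score if and only if (iii) holds and all row sums of $Q$ are nonnegative. In that case every admissible $\phi$ is an independent component with an exponential score.
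\end{theorem}

By Theorem 3.6 of Eisenbaum and Kaspi (2006), the condition on $Q$ says that $\Sigma$ is the Green function of a transient Markov process on $q$ states.

\section{Asymptotics\label{sec:Asymp}}

Theorem \ref{thm:Dec} concerns exact representations of an unobserved function. We now turn to approximations of the observed point process, with $p$ arbitrarily large. From here on $B$ is the closure of a bounded connected open subset of $\mathbb R^d$, and $m$ and the paths of $G$ are continuous. We consider three classes of distributions of finite point processes on $B$:
\begin{itemize}
\item $\mathcal I$, the Cox processes with intensity (\ref{eq:IC}), for any $p$, any densities $\phi_k$ and any independent nonnegative scores;
\item $\mathcal I_\Gamma$, the subclass with Gamma scores, whose shapes and scales may all differ;
\item $\mathcal C$, the infinitely divisible point processes, which include all Poisson cluster and shot-noise processes.
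\end{itemize}
Let $\dist(P,P')=\sup_F|P(F)-P'(F)|$ be the total variation distance, and define the distance to a class as the infimum over its members.

\begin{theorem}\label{thm:Fixed}
If $P$ is the distribution of any Cox process with an almost surely integrable intensity function, then $\dist(P,\mathcal I)\le1-1/e$. If the intensity is (\ref{eq:LG}), with $G$ non-constant and of positive variance everywhere, then $P$ is not in the weak closure of $\mathcal I$; in particular $\dist(P,\mathcal I)>0$.
\end{theorem}

So no estimator with values in $\mathcal I$ is consistent for such a $P$, however the number of components, the basis and the score distributions are chosen. Also, since a weak neighborhood of $P$ is defined by finitely many bounded statistics, Hoeffding's inequality gives a test of $P$ against all of $\mathcal I$ whose error probabilities decay exponentially in the number of replications, uniformly over $\mathcal I$.

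Let $P_\tau$ be the distribution of the Cox process with intensity $\tau\Lambda$. The three classes are closed under independent thinning, so the distance from $P_\tau$ to each of them is nondecreasing in $\tau$. We can find its limit under any one of the following conditions:
\begin{description}
\item[(a)] $G$ is the restriction of a stationary field whose spectral measure $F$ satisfies $\int e^{\varepsilon|\omega|}F(d\omega)=\infty$ for all $\varepsilon>0$; equivalently, its covariance is not analytic at the origin.
\item[(b)] On some ball in $B$, $G$ is not constant and its paths almost surely agree with entire functions on $\mathbb C^d$.
\item[(c)] On some ball in $B$, $G$ is not constant and equals a finite sum $\sum_k\xi_k\psi_k$, with independent standard normal $\xi_k$ and real-analytic $\psi_k$.
\end{description}

\begin{theorem}\label{thm:Limit}
Under (a), (b) or (c), as $\tau\to\infty$,
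\[
\dist(P_\tau,\mathcal I)\to1-\frac1e,\qquad
\dist(P_\tau,\mathcal C)\to1-\frac1e,\qquad
\dist(P_\tau,\mathcal I_\Gamma)\to1 .
\]
\end{theorem}

In the limit, then, these log-Gaussian processes attain the universal upper bound of Theorem \ref{thm:Fixed}. The constant has a simple explanation. An additive model can imitate any process by using many components, each shaped like a whole realization of $\Lambda$ and each rarely switched on. The imitation works when exactly one component is on, and the probability of this can be made $1/e$. The theorem says that nothing does better. The main step is to show that, with probability one, two independent copies of $\Lambda$ can be recovered locally from their sum. This prevents two or more continuously varying independent pieces from adding up to a typical log-Gaussian path. The same Poisson constant arises in the combinatorial anti-concentration inequalities of Fox et al.~(2021).

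\section{Application: common covariance models\label{sec:Examples}}

Consider first two cells with nonsingular $\Sigma$ and $\Sigma_{12}\neq0$. An independent component exists if and only if $\Sigma_{12}>0$, and a Gamma component if and only if $0<\Sigma_{12}\le\min(\Sigma_{11},\Sigma_{22})$. With more cells positive correlation is not enough. Let $0<r<1$. For $C(i,j)=r^{(i-j)^2}$ on three or more consecutive integers, the partial covariance of $G(1)$ and $G(3)$ given $G(2)$ is $r^4-r^2<0$, so the intensity is indecomposable (Lemma \ref{lem:Partial} below). For $C(i,j)=r^{|i-j|}$ the precision matrix is a tridiagonal M-matrix with positive row sums. The exponential of an Ornstein--Uhlenbeck process therefore has Gamma components on every finite regular grid, although it has no independent summand on an interval.

In continuous space, condition (a) holds for the Mat\'ern family with any smoothness, the spherical covariance, and the powered exponential family with exponent below two. The squared-exponential covariance satisfies (b). The multiplicative model of Gervini (2017), with B-splines or normalized Gaussian radial kernels, satisfies (c) whenever its Gaussian field is not constant. At high intensity that model is thus nearly singular with respect to every Gamma-score model (\ref{eq:IC}). By contrast, the lognormal \emph{scores} in the simulations of Gervini (2016) give processes at distance zero from $\mathcal I_\Gamma$, by Thorin's theorem, since components may be repeated with different scales.

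Our arguments give no rate of convergence in Theorem \ref{thm:Limit}. They also do not give the exact limit for every continuous field. For the Cauchy covariance $(1+|s-t|^2)^{-1}$, which is analytic but not entire, we have only the bounds of Theorem \ref{thm:Fixed}.

\section*{References}

\begin{description}
\item Bapat, R.B. (1989). Infinite divisibility of multivariate gamma distributions and M-matrices. \emph{Sankhy\=a A} \textbf{51} 73--78.

\item Baxter, G. (1956). A strong limit theorem for Gaussian processes. \emph{Proceedings of the American Mathematical Society} \textbf{7} 522--527.

\item Bender, E.A. (1975). An asymptotic expansion for the coefficients of some formal power series. \emph{Journal of the London Mathematical Society (2)} \textbf{9} 451--458.

\item Bondesson, L. (2009). On univariate and bivariate generalized gamma convolutions. \emph{Journal of Statistical Planning and Inference} \textbf{139} 3759--3765.

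\item Eisenbaum, N., and Kaspi, H. (2006). A characterization of the infinitely divisible squared Gaussian processes. \emph{The Annals of Probability} \textbf{34} 728--742.

\item Fox, J., Kwan, M., and Sauermann, L. (2021). Combinatorial anti-concentration inequalities, with applications. \emph{Mathematical Proceedings of the Cambridge Philosophical Society} \textbf{171} 227--248.

\item Gervini, D. (2016). Independent component models for replicated point processes. \emph{Spatial Statistics} \textbf{18} 474--488. We refer to the version arXiv:1506.00137.

\item Gervini, D. (2017). Multiplicative component models for replicated point processes. arXiv:1705.09693.

\item Griffiths, R.C. (1984). Characterization of infinitely divisible multivariate gamma distributions. \emph{Journal of Multivariate Analysis} \textbf{15} 13--20.

\item Jalilian, A., Guan, Y., and Waagepetersen, R. (2013). Decomposition of variance for spatial Cox processes. \emph{Scandinavian Journal of Statistics} \textbf{40} 119--137.

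\item Kallenberg, O. (1983). \emph{Random Measures, Third Edition.} Akademie-Verlag, Berlin.

\item Karlin, S., and Rinott, Y. (1983). M-matrices as covariance matrices of multinormal distributions. \emph{Linear Algebra and its Applications} \textbf{52--53} 419--438.

\item Lang, S. (1987). \emph{Introduction to Complex Hyperbolic Spaces.} Springer, New York.

\item Laverny, O., Masiello, E., Maume-Deschamps, V., and Rulli\`ere, D. (2021). Estimation of multivariate generalized gamma convolutions through Laguerre expansions. \emph{Electronic Journal of Statistics} \textbf{15} 5158--5202.

\item L\'evy, P. (1931). Sur les s\'eries dont les termes sont des variables \'eventuelles ind\'ependantes. \emph{Studia Mathematica} \textbf{3} 119--155.

\item L\'evy, P. (1948). The arithmetical character of the Wishart distribution. \emph{Proceedings of the Cambridge Philosophical Society} \textbf{44} 295--297.

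\item M\o ller, J., Syversveen, A.R., and Waagepetersen, R.P. (1998). Log Gaussian Cox processes. \emph{Scandinavian Journal of Statistics} \textbf{25} 451--482.

\item Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions.} Cambridge University Press, Cambridge, UK.

\item Thorin, O. (1977). On the infinite divisibility of the lognormal distribution. \emph{Scandinavian Actuarial Journal} \textbf{1977} 121--148.
\end{description}

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Proof of Theorem \ref{thm:Dec}}

We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The following fact is used here and again in the proof of Theorem \ref{thm:Limit}.

\begin{lemma}\label{lem:Weak}
Let $\mathcal H$ be a closed linear space of centered Gaussian variables. Suppose that $\zeta_n$ and $\zeta_n^*$ tend weakly to zero in $\mathcal H$ and $E\zeta_n\zeta_n^*\to c$. Then, for every $\xi\in\mathcal H$, $e^\xi\zeta_n\to0$ and $e^\xi\zeta_n\zeta_n^*\to ce^\xi$ weakly in $L^2$.
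\end{lemma}

\begin{proof}
Both sequences are bounded in $L^2$, and the variables $e^\eta$, $\eta\in\mathcal H$, span a dense subspace of $L^2(\sigma(\mathcal H))$. So it suffices to note that, for all $\eta\in\mathcal H$,
\[
\frac{Ee^\eta\zeta_n}{Ee^\eta}=E\eta\zeta_n\to0,\qquad
\frac{Ee^\eta\zeta_n\zeta_n^*}{Ee^\eta}=E\zeta_n\zeta_n^*+(E\eta\zeta_n)(E\eta\zeta_n^*)\to c. \qedhere
\]
\end{proof}

For Theorems \ref{thm:Dec} and \ref{thm:Gamma} we divide by $e^m$ and assume $m=0$. It is clear that (ii) implies (i). Assume (i), and realize $\Lambda=A+R$ and $G=\log\Lambda$ on the probability space of $(A,R)$. For each $t$ the essential infima of $A(t)$ and $R(t)$ add up to zero, so after moving a deterministic function from one summand to the other we may assume that both are zero. Then $0\le A(t),R(t)\le\Lambda(t)$, and these variables are degenerate only if they vanish.

Let $\mathcal A$ be the space of sums of a square-integrable function of $A$ and a square-integrable function of $R$. By independence $\mathcal A$ is closed in $L^2$, hence weakly closed. It contains every $\Lambda(t)$.

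\begin{lemma}\label{lem:Convex}
For every $t$, both $A(t)$ and $R(t)$ are nondegenerate. If $\Phi$ is strictly convex or strictly concave on $(0,\infty)$, then $\Phi(\Lambda(t))\notin\mathcal A$.
\end{lemma}

\begin{proof}
Suppose that $A(s)=0$ and $C(s,t)\ne0$. Then $G(s)=\log R(s)$ is independent of $A$, so for every real $\theta$
\[
EA(t)=\frac{E\{A(t)e^{\theta G(s)}\}}{Ee^{\theta G(s)}}
\le\frac{E\{\Lambda(t)e^{\theta G(s)}\}}{Ee^{\theta G(s)}}
=e^{\theta C(s,t)}E\Lambda(t).
\]
Hence $A(t)=0$. By (C), $A$ vanishes everywhere, a contradiction. The same applies to $R$.

Now take an independent copy $(A^*,R^*)$, and write $a,r,a^*,r^*$ for the values at $t$. If $\Phi(\Lambda(t))\in\mathcal A$, then almost surely
\[
\Phi(a+r)+\Phi(a^*+r^*)=\Phi(a+r^*)+\Phi(a^*+r).
\]
This fails on the event $\{a<a^*,\,r<r^*\}$, which has positive probability.
\end{proof}

The next proof uses a moment form of the single-big-jump principle for heavy-tailed sums.

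\begin{lemma}\label{lem:Partial}
For all $s,t\in B$ and all finite $J\subseteq B$, $\Cov\{G(s),G(t)\mid G_J\}\ge0$, where $G_J=(G(j))_{j\in J}$.
\end{lemma}

\begin{proof}
Take a counterexample with $|J|$ minimal. Then $G_J$ is nonsingular. Write $G(s)=\hat G_s+\epsilon_s$ and $G(t)=\hat G_t+\epsilon_t$ for the regressions on $G_J$, and let $c=E\epsilon_s\epsilon_t<0$ and $v=E\epsilon_s^2>0$. The coefficient of $G(j)$ in either regression has the sign of a partial covariance given $G_{J\setminus\{j\}}$, so it is nonnegative by minimality. With $S=1+\sum_{j\in J}\Lambda(j)$, we therefore have $e^{\hat G_s}\le S^b$ and $e^{\hat G_t}\le S^b$ for some $b\ge0$.

Let $\tilde E$ denote expectation under the probability measure with density proportional to $e^{-S}$. This weight factorizes, so $A$ and $R$ remain independent. Also $(\epsilon_s,\epsilon_t)$ keeps its distribution and remains independent of $G_J$. Put
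\[
M_n=\tilde E\Lambda(s)^n=e^{vn^2/2}\tilde Ee^{n\hat G_s}.
\]
We have $\tilde Ee^{n\hat G_s}\ge\tilde P(\hat G_s\ge0)>0$, and $\sup_{x>n^2}x^{b(n+1)}e^{-x}\to0$. Splitting according to whether $S\le n^2$, we get
\begin{equation}
\frac{\tilde E\{\Lambda(s)^n\Lambda(t)\}}{M_n}
=e^{cn+E\epsilon_t^2/2}\,\frac{\tilde Ee^{n\hat G_s+\hat G_t}}{\tilde Ee^{n\hat G_s}}
\le e^{cn+E\epsilon_t^2/2}\{n^{2b}+o(1)\}\to0. \label{eq:Ratio}
\end{equation}
On the other hand, H\"older's inequality gives $M_kM_{n-k}\le e^{-vk(n-k)}M_n$. So the mixed terms in the binomial expansion of $\tilde E\{A(s)+R(s)\}^n$ add up to at most
\[
M_n\sum_{k=1}^{n-1}\binom nk e^{-vk(n-k)}\le2M_n\{(1+e^{-vn/2})^n-1\}=o(M_n).
\]
Consequently
\begin{align*}
\tilde E\{\Lambda(s)^n\Lambda(t)\}
&\ge\tilde EA(s)^n\,\tilde ER(t)+\tilde ER(s)^n\,\tilde EA(t)\\
&\ge\{1-o(1)\}M_n\min\{\tilde EA(t),\tilde ER(t)\}.
\end{align*}
The minimum is positive by Lemma \ref{lem:Convex}, which contradicts (\ref{eq:Ratio}).
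\end{proof}

\paragraph{(i) implies (iii).} Suppose that $\mathcal G$ is infinite. By compactness it contains variables $G_n\to G_0\ne0$ with $\delta_n=\|G_n-G_0\|_2>0$. Let $\Delta_n=(G_n-G_0)/\delta_n$ and $\Lambda_n=e^{G_n}$. Along a subsequence $\Delta_n$ converges weakly to some $W$ in the closed span of $\mathcal G$. Taylor's formula gives
\[
\|(\Lambda_n-\Lambda_0)/\delta_n-\Lambda_0\Delta_n\|_4\to0,
\]
so $\Lambda_0W\in\mathcal A$ by Lemma \ref{lem:Weak}.

Hence $Y_n=(\Lambda_n-\Lambda_0)/\delta_n-\Lambda_0W$ belongs to $\mathcal A$. Lemma \ref{lem:Weak} with $\zeta_n=\zeta_n^*=\Delta_n-W$ shows that $Y_n\to0$ and $Y_n^2\to(1-\|W\|_2^2)\Lambda_0^2$ weakly in $L^2$. We have $Y_n=a_n+r_n$ with $a_n=E(Y_n\mid A)$ and $r_n=E(Y_n\mid R)-EY_n$. Both sequences are bounded in $L^4$ and tend weakly to zero. Testing against products of a function of $A$ and a function of $R$ shows that $a_nr_n\to0$ weakly as well. Since $Y_n^2-2a_nr_n=a_n^2+r_n^2\in\mathcal A$, we obtain $(1-\|W\|_2^2)\Lambda_0^2\in\mathcal A$. By Lemma \ref{lem:Convex}, $\|W\|_2=1$, so $\Delta_n\to W$ in norm.

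The same lemma with $\Phi(x)=x\log x$ shows that $W$ is not a multiple of $G_0$. Now
\[
\frac{\Cov(G_0,G_n\mid G_l)}{\delta_l\delta_n}
=\frac{\Cov(G_0-G_l,G_n-G_l\mid G_l)}{\delta_l\delta_n}
=-\Cov\Big(\Delta_l,\Delta_n-\frac{\delta_l}{\delta_n}\Delta_l\Bigm| G_l\Big).
\]
Letting $l\to\infty$ and then $n\to\infty$, this tends to $-\Var(W\mid G_0)<0$, contrary to Lemma \ref{lem:Partial}. So $\mathcal G$ is finite.

If $\Sigma$ is singular, take a linear relation among a minimal set of elements of $\mathcal G$. If it has two terms, then $G_2=aG_1$ with $a\ne0,1$, and Lemma \ref{lem:Convex} is violated by $\Phi(x)=x^a$. If it has three or more, two of its coefficients have the same sign. Given the other variables in the relation, the two corresponding variables are nondegenerate by minimality and have correlation $-1$, contrary to Lemma \ref{lem:Partial}. So $\Sigma$ is nonsingular. Finally, $-Q_{ij}$ has the sign of the partial covariance of $G_i$ and $G_j$ given all the others, so $Q_{ij}\le0$.

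\paragraph{(iii) implies (ii).} We identify admissible functions with vectors $\phi\in(0,\infty)^q$ and take logarithms coordinatewise. After completing the square and rescaling the coordinates, the density of $(e^{G_1},\ldots,e^{G_q})$ is
\begin{equation}
f(x)\propto\exp\{-\mathcal E(\log x)/2\},\qquad \mathcal E(g)=g^TQg, \label{eq:Dens}
\end{equation}
on the positive orthant, and zero elsewhere. For $x>0$ write
\[
h=\log(x+\phi)=\log x+u=\log\phi+w.
\]
Then $u,w\ge0$ and $u_iw_i=\log(1+\phi_i/x_i)\log(1+x_i/\phi_i)\le1$. By (iii), $u^TQw\le\tr Q$, so
\[
\mathcal E(h)-\mathcal E(\log x)=2u^TQw+2u^TQ\log\phi-\mathcal E(u)\le2\tr Q+\mathcal E(\log\phi).
\]
Thus there is $r\in(0,1)$ such that $rf(x-\phi)\le f(x)$ for all $x\in\mathbb R^q$. The function
\[
f_1(x)=(1+r)\sum_{k\ge0}(-r)^kf(x-k\phi)
\]
is an alternating sum with nonincreasing terms, so it is nonnegative, and it integrates to one. Since $f(x)=\{f_1(x)+rf_1(x-\phi)\}/(1+r)$, we can take $R$ with density $f_1$ and $U$ Bernoulli with mean $r/(1+r)$. \qed

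\subsection{Proof of Theorem \ref{thm:Gamma}}

By Theorem \ref{thm:Dec} we may assume (iii). Let $\kappa_i$ be the row sums of $Q$.

\paragraph{Sufficiency.} Suppose that all $\kappa_i\ge0$. With $f$ as in (\ref{eq:Dens}) and $z_i=\phi_i/x_i$, the function $H=-\phi^T\nabla\log f$ equals
\[
H=z^TQ\log\phi-\sum_{i<j}|Q_{ij}|(z_i-z_j)\log(z_i/z_j)-\sum_i\kappa_iz_i\log z_i .
\]
We claim that $H$ is bounded above. Otherwise, take a sequence along which $H\to\infty$. Each term of the two sums contributes an amount that is bounded above, so $M=\max_iz_i\to\infty$. Along a subsequence $z/M\to\bar z$ with $\max_i\bar z_i=1$.

The graph of nonzero entries of $Q$ is connected, by (C). So if $\bar z$ has a zero coordinate, there is an edge with $\bar z_i>0=\bar z_j$, whose contribution to $H/M$ tends to $-\infty$. If $\bar z$ has no zero coordinate, the same is true of any index with $\kappa_i>0$, and one exists because $\mathbf 1^TQ\mathbf 1>0$. All other contributions to $H/M$ are bounded above. This contradiction proves the claim.

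For small $\beta>0$, then, $f_1=f+\beta\phi^T\nabla f$ is nonnegative. Since $f$ is smooth on $\mathbb R^q$ with integrable gradient, $f_1$ is a density, and the characteristic functions satisfy $\hat f(\theta)=\hat f_1(\theta)/(1-i\beta\phi^T\theta)$. This is the required decomposition, with $U$ exponential of mean $\beta$.

\paragraph{Necessity.} Suppose that $\Lambda=U\phi+R$ with $U$ Gamma, and that $\kappa_1<0$. Choose one point in each cell and index the values there by $1,\ldots,q$. We have $R\ge0$, and $\phi_1>0$ by Lemma \ref{lem:Convex}. The regression of $G_1$ on the other variables has coefficients $-Q_{1j}/Q_{11}\ge0$, with sum $a>1$. So $\Lambda_1\le e^\epsilon S^a$, where $S=\sum_{j>1}\Lambda_j$ and the residual $\epsilon$ is independent of $S$.

Let $E_\theta$ denote expectation under the probability measure with density proportional to $e^{-\theta S}$. Under this measure $U$ is Gamma with the same shape, and its rate is increased by $\theta\sum_{j>1}\phi_j$. Hence $E_\theta\Lambda_1\ge c/\theta$ for some $c>0$ and all large $\theta$.

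Now choose $\gamma<1$ with $a\gamma>1$. The Gaussian density gives $Ee^{-\theta S}\ge e^{-1}P(S\le1/\theta)\ge\exp(-c'\log^2\theta)$ for large $\theta$. Splitting at $S=\theta^{-\gamma}$,
\[
E_\theta S^a\le\theta^{-a\gamma}+\exp(c'\log^2\theta-\theta^{1-\gamma})\,ES^a=o(1/\theta).
\]
So $E_\theta\Lambda_1=o(1/\theta)$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:Fixed}}

We regard intensities and point patterns as elements of the space $\mathcal M$ of finite measures on $B$, with the weak topology. A sequence of random measures is tight if and only if the total masses are tight. Let $\mu$ be the distribution of (\ref{eq:LG}) on $\mathcal M$.

\begin{lemma}\label{lem:Thin}
Let $D\subseteq B$ be open and connected, with $G$ not constant on $D$. Then the restriction of $\Lambda$ to $D$ lies in any given finite-dimensional space with probability zero. If $f\ge0$ is continuous on $B$ and positive on $D$, then $\int f\Lambda$ has no atoms.
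\end{lemma}

\begin{proof}
Take $\xi=G(s)-G(t)\ne0$ with $s,t\in D$, and write $G=G^\circ+\xi h$, with $h$ deterministic and $G^\circ$ independent of $\xi$. The function $h$ is continuous and $h(s)-h(t)=1$, so $h(D)$ is a nondegenerate interval. Given $G^\circ$, the functions $e^{m+G^\circ+xh}$, $x\in\mathbb R$, are therefore linearly independent on $D$, and only finitely many lie in the given space. Their integral against $f$ is strictly convex in $x$, so it takes each value at most twice. Both claims follow because $\xi$ has no atoms.
\end{proof}

The next lemma is in the spirit of Khinchin's factorization theorem.

\begin{lemma}\label{lem:Closure}
If intensities $Y_n=\sum_kU_{nk}\phi_{nk}$ of the form (\ref{eq:IC}) converge in distribution in $\mathcal M$, the limit is distributed as
\begin{equation}
T+I,\qquad T=\sum_{k\ge1}U_k\phi_k, \label{eq:Limit}
\end{equation}
where the $\phi_k$ are probability measures, $U_k\ge0$, $I$ is an infinitely divisible random measure, and $I,U_1,U_2,\ldots$ are independent.
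\end{lemma}

\begin{proof}
Pad each sum with zeros and order its terms so that $\varepsilon_{nk}=-\log Ee^{-U_{nk}}$ is nonincreasing in $k$. By tightness $\sum_k\varepsilon_{nk}=-\log Ee^{-Y_n(B)}\le c$, so $\varepsilon_{nk}\le c/k$. Along a diagonal subsequence $U_{nk}\to U_k$ in distribution and $\phi_{nk}\to\phi_k$ for each $k$. Take the $U_k$ independent. Their partial sums are stochastically bounded by the limit of $Y_n(B)$, so $T$ is finite.

If $k_n\to\infty$ slowly enough, the sum of the first $k_n$ terms of $Y_n$ converges in distribution to $T$. The remaining terms are independent of these and form a null array with tight row sums. Every limit point of such row sums is infinitely divisible (Kallenberg, 1983, ch.~6).
\end{proof}

\paragraph{Upper bound.} The distance between two Poisson processes is at most the $L^1$ distance between their intensities. By approximation in probability in $L^1(B)$, we may thus assume that the intensity takes finitely many nonzero values $\lambda_k$, with probabilities $\pi_k$. Let $N_k$ be independent Poisson variables with means $\pi_k$. Then $\sum_kN_k\lambda_k$ is of the form (\ref{eq:IC}). With probability $\pi_k/e$ we have $N_k=1$ and all the other $N_j=0$. So the distribution $P'$ of its Cox process satisfies $P'\ge P/e$, and $\dist(P,P')\le1-1/e$.

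\paragraph{Separation.} Suppose that members of $\mathcal I$ converge weakly to $P$. Their total counts are tight, so their intensities are tight. A Cox process depends continuously on the distribution of its intensity and determines that distribution, so $\Lambda$ has the form (\ref{eq:Limit}).

If $I$ is deterministic and at most one $U_k$ is nondegenerate, then $\Lambda$ lies in a fixed two-dimensional space, contrary to Lemma \ref{lem:Thin}. Otherwise we can realize $\Lambda=A+R$ with independent random measures, neither of them deterministic. Define $\mathcal A$ as before. The averages of $\Lambda$ over small neighborhoods of $t$ in $B$ belong to $\mathcal A$ and converge to $\Lambda(t)$ in $L^2$. So $\Lambda(t)=f_t(A)+g_t(R)$ for each $t$. By Theorem \ref{thm:Dec} one of these two processes is deterministic, say the first. Then $\Lambda$ is independent of $A$, and $\Var A(D)=\Cov\{A(D),\Lambda(D)\}=0$ for every Borel set $D$, a contradiction. \qed

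\subsection{Proof of Theorem \ref{thm:Limit}}

Let $D$ be the open ball in (b) or (c), or any open ball in $B$ under (a). The field is not constant on any ball inside $D$. Under (b) and (c) this follows from analyticity, and under (a) the spectral measure would otherwise be concentrated at zero.

\begin{lemma}\label{lem:Pairs}
There is a Borel set $\mathcal S$ of pairs of continuous functions, with $(\mu\otimes\mu)(\mathcal S)=1$, that has the following property. If $(y_1,y_2)$ and $(y_3,y_4)$ belong to $\mathcal S$ and $y_1+y_2=y_3+y_4$, then $y_1(t)\in\{y_3(t),y_4(t)\}$ for all $t\in D$.
\end{lemma}

\begin{proof}
We may assume $m=0$. By continuity it suffices to obtain the conclusion on a dense subset of $D$.

\emph{Case (a).} Let $\Lambda^*$ be an independent copy of $\Lambda$, and fix $t\in D$. We show that $\Lambda(t)^2+\Lambda^*(t)^2$ is almost surely a measurable function of the path $\Lambda+\Lambda^*$. Applied to a countable dense set of points, this proves the lemma, because a sum and a sum of squares determine an unordered pair. The argument is a form of quadratic variation, as in Baxter (1956).

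We will find unit-variance variables $\zeta_n$ in the closed span of $\mathcal G$, and variables $L_n$ in the closed span of $\{\Lambda(s):s\in D\}$, such that
\begin{equation}
\zeta_n\to0\text{ weakly},\qquad\|L_n-\Lambda(t)\zeta_n\|_2\to0. \label{eq:Lin}
\end{equation}
Granted this, let $\zeta_n^*$ and $L_n^*$ be the corresponding variables for $\Lambda^*$. By Lemma \ref{lem:Weak}, $(L_n+L_n^*)^2\to\Lambda(t)^2+\Lambda^*(t)^2$ weakly in $L^1$. The left side is a function of $\Lambda+\Lambda^*$, and the integrable functions of $\Lambda+\Lambda^*$ form a weakly closed subspace of $L^1$, which proves the claim.

To obtain (\ref{eq:Lin}), choose a coordinate $\omega_1$ with no exponential moment under $F$, and take derivatives in the corresponding direction $e_1$. Let $\sigma_j^2=\int\omega_1^{2j}F(d\omega)$. If $\sigma_j<\infty$, then $G$ and $\Lambda$ are $j$ times continuously differentiable in every $L^r$, $r<\infty$, and the chain rule holds.

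Suppose first that $\sigma_l<\infty=\sigma_{l+1}$ for some $l\ge0$. Let $Z_h=G^{(l)}(t+he_1)-G^{(l)}(t)$ and $\delta_h=\|Z_h\|_2$. As $h\downarrow0$ we have $\delta_h\to0$ and, by Fatou's lemma, $\delta_h/h\to\infty$. For $l\ge1$ the difference $\Lambda^{(l)}-\Lambda G^{(l)}$ involves only lower derivatives, so it is continuously differentiable, as is $\Lambda$. Using Taylor's formula when $l=0$, we get in either case
\[
\|\Lambda^{(l)}(t+he_1)-\Lambda^{(l)}(t)-\Lambda(t)Z_h\|_2=O(h+\delta_h^2)=o(\delta_h).
\]
The function in $L^2(F)$ that represents $Z_h/\delta_h$ is $O(h/\delta_h)$ on bounded sets, so $Z_h/\delta_h\to0$ weakly. This gives (\ref{eq:Lin}).

Suppose next that all $\sigma_j$ are finite. Let $g_j=G^{(j)}(t)/j!$ and $s_j=\|g_j\|_2=\sigma_j/j!$. Since $\omega_1$ has no exponential moment, $\limsup s_j^{1/j}=\infty$. We have
\[
\frac{\Lambda^{(n)}(t)}{n!}=\Lambda(t)(g_n+V_n),\qquad
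V_n=\sum_{k=2}^n\frac1{k!}\sum_{\substack{j_1+\cdots+j_k=n\\ j_i\ge1}}g_{j_1}\cdots g_{j_k}.
\]
As in Bender's (1975) analysis of divergent series, the linear term dominates, although here only along a subsequence. Fix $\varepsilon\in(0,1)$. The sequence $b_j=(j^2s_j/\varepsilon)^{1/j}$ is unbounded, so there are arbitrarily large $n$ with $b_n=\max_{j\le n}b_j$. For such $n$ we have $s_j\le\varepsilon b_n^j/j^2$ for $j\le n$, with equality at $j=n$. H\"older's inequality gives $\|g_{j_1}\cdots g_{j_k}\|_4\le(4k)^{k/2}s_{j_1}\cdots s_{j_k}$. Iterating the bound $\sum_{0<j<n}j^{-2}(n-j)^{-2}\le7n^{-2}$, we get
\[
\|V_n\|_4\le s_n\sum_{k\ge2}\frac{(4k)^{k/2}(7\varepsilon)^{k-1}}{k!}\le c\,\varepsilon s_n
\]
with an absolute constant $c$. Hence $\|\Lambda^{(n)}(t)-\Lambda(t)G^{(n)}(t)\|_2=O(\varepsilon\sigma_n)$. Since $\omega_1$ is unbounded under $F$, $\sigma_n^{1/n}\to\infty$. So $|\omega_1|^n/\sigma_n\to0$ uniformly on bounded sets, and $G^{(n)}(t)/\sigma_n\to0$ weakly. Letting $\varepsilon\to0$ and $n\to\infty$ gives (\ref{eq:Lin}).

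For the other two cases, choose countably many line segments with dense union in $D$, on none of which $G$ is constant. It suffices to treat one segment, on which we write $y_i=e^{g_i}$ as functions of one variable.

\emph{Case (b).} Borel's theorem (Lang, 1987, ch.~VII) says that if finitely many zero-free entire functions add up to zero, then so does each class of mutually proportional ones. We may require that the $g_i$ be entire and that $g_1-g_2$ be non-constant. Then $y_1$ and $y_2$ fall in different classes, and each class must contain one of $-y_3,-y_4$. So $\{y_1,y_2\}=\{y_3,y_4\}$ on the segment.

\emph{Case (c).} Let $\mathbb K$ be the field of meromorphic functions generated over $\mathbb R$ by the first and second derivatives of the $\psi_k$ along the segment. It has finite transcendence degree. Some $\psi_k$, say $\psi_1$, is not constant. The functions $e^{x\psi_1}$ with rationally independent $x$ are algebraically independent, so the group $\{x:e^{x\psi_1}\in\mathbb K\}$ is countable. By conditioning on the other coefficients, we may require that $y_1/y_2\notin\mathbb K$ for all pairs in $\mathcal S$. In particular $g_3'\ne g_4'$.

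Applying $y\mapsto y'-g_3'y$ to $y_1+y_2=y_3+y_4$ gives
\[
1=a\frac{y_1}{y_4}+b\frac{y_2}{y_4},\qquad
a=\frac{g_1'-g_3'}{g_4'-g_3'},\quad b=\frac{g_2'-g_3'}{g_4'-g_3'}.
\]
The derivatives of the two terms add up to zero, and they are $\mathbb K$-multiples of $y_1/y_4$ and $y_2/y_4$ respectively. As $y_1/y_2\notin\mathbb K$, both terms are constant, and for the same reason one of them is zero. So $y_3$ is a constant multiple of $y_1$ or $y_2$, and by symmetry so is $y_4$. Since $y_1$ and $y_2$ are linearly independent, $\{y_1,y_2\}=\{y_3,y_4\}$ on the segment.
\end{proof}

Fix $t_0\in D$ with $\Var G(t_0)>0$, and remove from $\mathcal S$ the null set of pairs that agree at $t_0$. Let $D_1\supset D_2\supset\cdots$ be open balls in $D$, centered at $t_0$, with radii tending to zero. For $y,y^*\in\mathcal M$ write $y\sim y^*$ if they agree on some $D_j$. By continuity, the conclusion of Lemma \ref{lem:Pairs} now implies $y_1\sim y_3$ or $y_1\sim y_4$.

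Call a finite measure on $\mathcal M$ \emph{diffuse} if it gives mass zero to every equivalence class, and \emph{discrete} if it is carried by countably many classes. Every finite measure is the sum of a diffuse and a discrete part. A convolution of discrete measures is discrete, and a convolution with a diffuse factor is diffuse.

\begin{lemma}\label{lem:Singular}
If $\rho_1$ and $\rho_2$ are diffuse, then $\rho_1*\rho_2$ is singular with respect to $\mu$.
\end{lemma}

\begin{proof}
We may assume that both are probability measures. If the claim fails, there is a Borel set $\mathcal F$ of mass $\alpha>0$ under $\rho_1*\rho_2$ on which this measure is absolutely continuous with respect to $\mu$. Draw $a,a^*$ from $\rho_1$ and $r,r^*$ from $\rho_2$, all independently. By two applications of the Cauchy--Schwarz inequality, the four sums $a+r$, $a^*+r^*$, $a+r^*$ and $a^*+r$ all lie in $\mathcal F$ with probability at least $\alpha^4$.

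Each of the pairs $(a+r,a^*+r^*)$ and $(a+r^*,a^*+r)$ has independent entries, so almost surely on this event both pairs belong to $\mathcal S$. They have the same sum, so $r\sim r^*$ or $a\sim a^*$. This has probability zero, a contradiction.
\end{proof}

Write $|\mu\wedge\nu|=1-\dist(\mu,\nu)$ for the mass that two distributions have in common.

\begin{lemma}\label{lem:Overlap}
If $\nu$ is the distribution of a random measure of the form (\ref{eq:Limit}), then $|\mu\wedge\nu|\le1/e$. If $\nu$ is a weak limit of distributions of intensities (\ref{eq:IC}) with Gamma scores, then $|\mu\wedge\nu|=0$.
\end{lemma}

\begin{proof}
Let $\nu_T$ be the distribution of $T$. We first show that $\nu_T*\sigma$ is singular with respect to $\mu$ for every discrete $\sigma$. Let $u_k\geq0$ maximize $P(U_k=u)$, and put $\pi_k=P(U_k\ne u_k)$ and $K_j=\{k:\phi_k(D_j)>0\}$.

Suppose that $\sum_{k\in K_j}\pi_k<\infty$ for some $j$. By the Borel--Cantelli lemma, $U_k=u_k$ for all but finitely many $k\in K_j$. So $T_0=\sum_{k\in K_j}u_k\phi_k$ is finite, and on $D_j$ the measure $T$ is a finite linear combination of $T_0,\phi_1,\phi_2,\ldots$. Hence $\nu_T*\sigma$ is carried by countably many sets, in each of which the restriction to some $D_i$ lies in a fixed finite-dimensional space. These sets are $\mu$-null by Lemma \ref{lem:Thin}.

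Suppose instead that all these sums diverge. Cut the indices into consecutive finite blocks such that the $l$th block contributes at least one to $\sum_{k\in K_l}\pi_k$. Write $T=T_1+T_2$ for the sums over the odd and the even blocks. Since the sets $K_j$ decrease, $\sum_{k\in K_j}\pi_k$ diverges over each half, for every $j$. By a theorem of L\'evy (1931), a convergent series of independent variables has no atoms if the product of the largest atoms of its terms is zero. So $T_1(D_j)$ and $T_2(D_j)$ have no atoms for any $j$. The distributions of $T_1$ and $T_2$ are therefore diffuse, and Lemma \ref{lem:Singular} gives the singularity.

Now fix $N\geq2$ and write the distribution of $I$ as $(\sigma+\rho)^{*N}$, where $\sigma$ is discrete with mass $1-\theta$ and $\rho$ is diffuse with mass $\theta$. Then
\[
\nu=\sum_{k=0}^N\binom Nk\,\nu_T*\rho^{*k}*\sigma^{*(N-k)}.
\]
The term $k=0$ is singular with respect to $\mu$ by the above, and so are the terms $k\ge2$ by Lemma \ref{lem:Singular}. Thus
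\[
|\mu\wedge\nu|\le N\theta(1-\theta)^{N-1}\le(1-1/N)^{N-1},
\]
which tends to $1/e$ as $N\to\infty$.

In the Gamma case, halving the shape parameters and passing to a subsequence gives $\nu=\rho*\rho$, where $\rho$ is also a limit of Gamma models. Let $f_j\ge0$ be continuous and positive exactly on $D_j$. Under $\rho$, the variable $\int f_j\,dy$ is a limit of sums of independent Gamma variables, so it is self-decomposable. It is therefore degenerate or absolutely continuous (Sato, 1999, Theorem 27.13). If it is degenerate for some $j$, then it is also degenerate under $\nu$, and $|\mu\wedge\nu|=0$ by Lemma \ref{lem:Thin}. Otherwise $\rho$ is diffuse and Lemma \ref{lem:Singular} applies.
\end{proof}

\paragraph{Conclusion of the proof.} The upper bound for $\mathcal I$ is Theorem \ref{thm:Fixed}. For $\mathcal C$, superpose a Poisson number, with mean one, of independent draws from $P_\tau$. The result is infinitely divisible and its distribution is at least $P_\tau/e$.

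For the lower bounds, take $\tau_n\to\infty$ and $P_n'$ in one of the three classes, with $|P_{\tau_n}\wedge P_n'|\to\alpha>0$. Let $\mu_n$ and $\nu_n$ be the distributions of the counting measure divided by $\tau_n$, under $P_{\tau_n}$ and $P_n'$ respectively. For a Cox process with intensity $\tau_nY_n$, the integral of a continuous $f$ against this scaled measure has conditional mean $\int fY_n$ and conditional variance $\int f^2Y_n/\tau_n$. So the scaled measures are tight if and only if the $Y_n$ are, and the two sequences have the same limits. In particular $\mu_n\to\mu$.

The $\nu_n$ need not be tight, so we tilt them. Choose $L$ with $\eta=\mu\{y(B)\ge L\}<\alpha$, let $\varepsilon>0$, and put
\[
\tilde\nu_n(dy)=Z_n^{-1}e^{-\varepsilon y(B)}\nu_n(dy),
\]
where $Z_n\le1$ is the normalizing constant. The measure $\mu_n\wedge\nu_n$ gives mass at least $\alpha-\eta-o(1)$ to $\{y(B)<L\}$. So both $Z_n$ and $|\mu_n\wedge\tilde\nu_n|$ are at least $e^{-\varepsilon L}(\alpha-\eta)-o(1)$. The first bound makes $\tilde\nu_n$ tight; let $\nu$ be a limit point. Total variation distance is lower semicontinuous under weak convergence, so the second bound gives
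\[
|\mu\wedge\nu|\ge e^{-\varepsilon L}(\alpha-\eta).
\]

The tilt weights a pattern of $k$ points by $z^k$, where $z=e^{-\varepsilon/\tau_n}$, and it preserves each of the three classes. Indeed, it commutes with convolution. For a Cox process of the form (\ref{eq:IC}), it reweights the distribution of each score by $e^{-(1-z)u}$ and then multiplies the score by $z$, which keeps Gamma scores Gamma.

Hence $\nu$ has the form (\ref{eq:Limit}). For $\mathcal I$ this follows from Lemma \ref{lem:Closure}, and for $\mathcal C$ it holds with $T=0$ because infinite divisibility is preserved under weak limits. Lemma \ref{lem:Overlap} gives $e^{-\varepsilon L}(\alpha-\eta)\le1/e$. Letting $\varepsilon\to0$ and then $L\to\infty$, we get $\alpha\le1/e$. For $\mathcal I_\Gamma$ the same lemma gives $|\mu\wedge\nu|=0$, so no $\alpha>0$ is possible. \qed

\end{document}
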